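# Stationary kernel quadrature at Gauss–Hermite and Gauss–Hahn nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines all stationary kernels and probability measures on $\mathbb R^d$ whose Mercer eigenfunctions are polynomials multiplied by a fixed function. This property underlies the closed-form quadrature weights that Karvonen and Särkkä found for the Gaussian kernel and measure. On the real line there is exactly one further family. It is built from the Gamma function and continuous Hahn polynomials, and it includes the Cauchy measure. In higher dimensions only affine images of tensor products occur. For the new family we derive explicit weights, prove that they are always positive, and show that the worst-case error is within a constant factor of the smallest attainable with any nodes and weights.

## 1 Introduction

Let $k$ be a continuous, real, stationary and positive-semidefinite kernel on $\mathbb R^d$ with $k(x,x)=1$, and let $\mu$ be a Borel probability measure. A rule $Q(f)=\sum_{n=1}^N w_nf(x_n)$ for the integral $\mu(f)=\int f\,d\mu$ has the *worst-case error*
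$$e(Q)=\sup_{\|f\|_{\mathcal H}\le1}|\mu(f)-Q(f)|$$
in the reproducing kernel Hilbert space $\mathcal H$ of $k$. For given nodes, the *kernel quadrature rule* $Q_k$ minimises this error. Its weights solve a dense and often ill-conditioned linear system.

Building on Fasshauer and McCourt [9], Karvonen and Särkkä [12] bypassed this system for the Gaussian kernel and measure. They observed that, at scaled Gauss–Hermite nodes, the rule that is exact for the first $N$ Mercer eigenfunctions has explicit weights. The reason is that the eigenfunctions are polynomials times a common factor, so that a Gaussian quadrature rule makes them discretely orthogonal. We ask which other kernels and measures have this property.

Call $(k,\mu)$ a *polynomial pair* if there are a real function $\omega$ and real polynomials $p_I$, $I\in\mathbb N_0^d$, with the following properties. For each $n$, the $p_I$ with $|I|\le n$ form a basis of the polynomials of degree at most $n$. The functions $\varphi_I=\omega p_I$ are orthonormal in $L^2(\mu)$. Finally, for some $\lambda_I>0$,
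$$\int k(x,y)\varphi_I(y)\,d\mu(y)=\lambda_I\varphi_I(x)\qquad\text{for every }x\in\mathbb R^d. \tag{1.1}$$
We normalise $p_0=1$. We do not assume that $k$ is smooth, that $\mu$ has a density, or that the $\varphi_I$ are complete.

A Gaussian kernel and a non-degenerate Gaussian measure on $\mathbb R$ form a polynomial pair [9], which we call a *Gaussian pair*. For $a>0$ and $\gamma>1/2$, define the *Gamma pair*
$$k(x,y)=\frac{|\Gamma(\gamma+i(x-y))|^2}{\Gamma(\gamma)^2},\qquad d\mu(x)\propto\left|\frac{\Gamma(a+ix)}{\Gamma(a+\gamma+ix)}\right|^2dx. \tag{1.2}$$
When $\gamma=1$, these are the kernel $\pi(x-y)/\sinh\pi(x-y)$ and the Cauchy measure of scale $a$. Our results are the following.

- Up to an affine change of variables, the polynomial pairs on $\mathbb R^d$ are precisely the tensor products of Gaussian and Gamma pairs (Theorem 4.1).
- A Gamma pair has an explicit Mercer expansion (Theorem 2.1). At the roots of a continuous Hahn polynomial, the rule $\widetilde Q$ that is exact for the first $N$ eigenfunctions has closed-form weights (Theorem 2.2).
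- For every polynomial pair on $\mathbb R$ and every $N$, these weights are positive and sum to less than one (Theorem 2.3).
- For a Gamma pair, $e(\widetilde Q)$ is of order $N^{1/2-2\gamma}$, and no $N$-point rules have a better order (Theorem 3.1). For the Cauchy measure the order is $N^{-3/2}$.

Karvonen, Oates and Girolami [11] have since proved exponential convergence of a differently scaled Gauss–Hermite rule, again for Gaussian pairs. Few other stationary kernels have known Mercer expansions; see Tronarp and Karvonen [18], who construct orthonormal expansions for several of them. General bounds in terms of eigenvalues [2, 8] give only $O(N^{-\gamma})$ for (1.2), and do not provide explicit rules.

The special functions that we use are classical. Conjugated by $\omega$ and normalised, the integral operator of a Gamma pair is a transition operator of a hyperbolic secant bridge, as described by Bryc [5, Section 4]. The Fourier correspondence between Jacobi and continuous Hahn polynomials is taken from Koelink [13]. In one dimension our classification reduces to a Riccati equation, as does the characterisation of the Meixner laws by Laha and Lukacs [14]; see also [6]. The analogous classification problem for diffusion operators is studied in [3].

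We write $\langle x\rangle=1+|x|$, $(c)_n=\Gamma(c+n)/\Gamma(c)$ and $\hat f(\xi)=\int e^{-ix\xi}f(x)\,dx$. Constants implied by $\lesssim$ and $\asymp$ may depend on fixed parameters such as $a$ and $\gamma$, but not on $N$, $x$ or the integrand.

## 2 Approximate weights

This section constructs the rules and proves that their weights are positive.

### 2.1 Weights of a polynomial pair

Let $(k,\mu)$ be a polynomial pair on $\mathbb R$ with $\omega>0$. The proof of Theorem 4.1 shows that this sign condition is no restriction. The $p_n$ are orthonormal for the probability measure $d\rho=\omega^2d\mu$. Let $Q^{\rm G}$ be the $N$-point Gaussian quadrature rule for $\rho$, with nodes $x_1<\dots<x_N$ and weights $w_n^{\rm G}>0$. Following [12], define $\widetilde Q(f)=\sum_n\widetilde w_nf(x_n)$ by
$$\widetilde w_n=w_n^{\rm G}\,\frac{h_N(x_n)}{\omega(x_n)^2},\qquad h_N=\sum_{j=0}^{N-1}\mu(\varphi_j)\varphi_j. \tag{2.1}$$
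Since $Q^{\rm G}(p_jp_l)=\delta_{jl}$ for $j,l<N$, we have $\widetilde Q(\varphi_j)=\mu(\varphi_j)$ for $j<N$. Note that $h_N$ is an $L^2(\mu)$-orthogonal projection of the constant function $1$.

### 2.2 Eigendecomposition of the Gamma kernel

For $c>0$ put
$$\psi_c(x)=\frac{4^c}{2\pi\Gamma(2c)}\Gamma(c+ix)\Gamma(c-ix).$$
For fixed $|y|<c$, Stirling's formula gives
$$|\psi_c(x+iy)|\asymp\langle x\rangle^{2c-1}e^{-\pi|x|}. \tag{2.2}$$
Let $\mathcal M_c$ be the degree-preserving linear map that sends $((1+t)/2)^j$ to $(c+ix)_j/(2c)_j$. Then, for every polynomial $P$,
$$\widehat{\psi_c\,\mathcal M_cP}(\xi)=\cosh(\xi/2)^{-2c}P(t),\qquad t=\tanh(\xi/2). \tag{2.3}$$
Indeed, for $P=((1+t)/2)^j$ the substitution $v=(1+t)/2$ turns the inverse transform of the right-hand side into the beta integral $(4^c/2\pi)\,\mathrm B(c+j+ix,c-ix)$. In particular, the $\psi_c$ form a convolution semigroup of probability densities.

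Set $b=a+\gamma$ and $s=a+b$. The Gamma pair is
$$k(x,y)=\frac{\psi_\gamma(x-y)}{\psi_\gamma(0)},\qquad d\mu=\frac{\psi_a}{Z\psi_b}\,dx,$$
where $Z$ is a normalising constant. By (2.2) the density is of order $\langle x\rangle^{-2\gamma}$, so it is integrable precisely when $\gamma>1/2$. The norm of $\mathcal H$ is
$$\|f\|_{\mathcal H}^2=\frac{\psi_\gamma(0)}{2\pi}\int|\hat f(\xi)|^2\cosh(\xi/2)^{2\gamma}\,d\xi. \tag{2.4}$$

Let $\omega=(Z/\psi_s(0))^{1/2}\psi_b$. Then $\rho$ has the density $\rho(x)=\psi_a(x)\psi_b(x)/\psi_s(0)$. Its orthonormal polynomials $p_n$ are symmetric *continuous Hahn polynomials*. We also use the orthonormal Gegenbauer polynomials $G_n$ of the probability measure $d\nu\propto(1-t^2)^{s-1}dt$ on $(-1,1)$. They satisfy
$$tG_n=c_{n+1}G_{n+1}+c_nG_{n-1},\qquad c_n^2=\frac{n(n+2s-2)}{(2n+2s-1)(2n+2s-3)}. \tag{2.5}$$
All leading coefficients are taken positive.

**Theorem 2.1.** *A Gamma pair is polynomial, with $\varphi_n=\omega p_n$ and*
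$$\lambda_n=\frac{2\gamma-1}{2b-1}\,\theta_n,\qquad\theta_n=\frac{(2a)_n}{(2b)_n}\asymp\langle n\rangle^{-2\gamma},\qquad Z=\frac1{\lambda_0\psi_\gamma(0)}.$$
*The functions $\sqrt{\lambda_n}\varphi_n$ form an orthonormal basis of $\mathcal H$. Moreover,*
$$xp_n=\beta_{n+1}p_{n+1}+\beta_np_{n-1},\qquad\beta_n=\tfrac12c_n\sqrt{(n+2a-1)(n+2b-1)}=\tfrac n4+O(1). \tag{2.6}$$

*Proof.* By (2.3) and Parseval's identity,
$$\langle\mathcal M_aP_1,\mathcal M_bP_2\rangle_{L^2(\rho)}=\langle P_1,P_2\rangle_{L^2(\nu)}.$$
Hence $\mathcal M_aG_n$ and $\mathcal M_bG_n$ are multiples of $p_n$ whose inner product is one. Because $\mathcal M_ct^n$ has the leading coefficient $(2i)^n/(2c)_n$,
$$p_n=i^{-n}\theta_n^{1/2}\mathcal M_aG_n=i^{-n}\theta_n^{-1/2}\mathcal M_bG_n. \tag{2.7}$$
Comparing leading coefficients gives (2.6).

Equations (2.3) and (2.7) yield $\psi_\gamma*(\psi_ap_n)=\theta_n\psi_bp_n$. This is (1.1) with $\lambda_n=\theta_n/(Z\psi_\gamma(0))$, and it follows that the $\sqrt{\lambda_n}\varphi_n$ are orthonormal in $\mathcal H$. If $\hat f=\cosh(\xi/2)^{-2b}F(t)$, then (2.4) is a constant multiple of $\|F\|_{L^2(\nu)}^2$. Completeness of the $G_n$ therefore implies that of the $\varphi_n$.

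Thus $\sum_n\lambda_n\varphi_n(x)^2=k(x,x)=1$, and integration gives $\sum_n\lambda_n=1$. Gauss's sum $\sum_n\theta_n=(2b-1)/(2\gamma-1)$ now determines $\lambda_0$. ∎

### 2.3 Approximate weights at Gauss–Hahn nodes

Evaluating (2.3) at $\xi=0$ and using (2.7), we find
$$\mu(\varphi_n)=\frac{i^{-n}\theta_n^{1/2}G_n(0)}{\sqrt{Z\psi_s(0)}}. \tag{2.8}$$
The value $G_n(0)$ vanishes for odd $n$, while (2.5) gives
$$(-1)^mG_{2m}(0)=\prod_{j=1}^m\frac{c_{2j-1}}{c_{2j}}=\left(\frac{4m+2s-1}{2s-1}\,\frac{(1/2)_m(s-1/2)_m}{m!\,(s)_m}\right)^{1/2}\asymp1. \tag{2.9}$$
Substitution in (2.1) produces the counterpart of the weight formula in [12].

**Theorem 2.2.** *For a Gamma pair, let $x_1,\dots,x_N$ be the roots of $p_N$. The rule with these nodes that is exact for $\varphi_0,\dots,\varphi_{N-1}$ has the weights*
$$\widetilde w_n=\frac{w_n^{\rm G}}{Z\psi_b(x_n)}\sum_{m=0}^{\lfloor(N-1)/2\rfloor}\left(\frac{4m+2s-1}{2s-1}\,\frac{(2a)_{2m}(1/2)_m(s-1/2)_m}{(2b)_{2m}\,m!\,(s)_m}\right)^{1/2}p_{2m}(x_n).$$

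By the recurrence (2.6), all $N$ weights are obtained from the Gaussian rule in $O(N^2)$ operations.

### 2.4 Positivity of the weights

Put $J=\lfloor(N-1)/2\rfloor$. Equations (2.3), (2.7) and (2.8), together with the Christoffel–Darboux formula, give
$$\hat h_N(\xi)=\frac{\cosh(\xi/2)^{-2b}}{\psi_s(0)}D_N(t),\qquad D_N(t)=\sum_{n<N}G_n(0)G_n(t)=c_{2J+1}G_{2J}(0)\frac{G_{2J+1}(t)}t. \tag{2.10}$$
In the manner of Askey and Gasper [1], we deduce positivity from a sum of squares. For $c>0$ define the Meixner–Pollaczek polynomials $\pi_n$ by
$$\Phi_x(u)=(1+u^2)^{-c}e^{2x\arctan u}=\sum_{n=0}^\infty\sqrt{\frac{(2c)_n}{n!}}\,\pi_n(x)u^n. \tag{2.11}$$

**Lemma 2.1.** *The $\pi_n$ are orthonormal for $\psi_c$. In terms of Jacobi polynomials,*
$$\widehat{\psi_c\pi_n^2}(\xi)=\cosh(\xi/2)^{-2c}P_n^{(0,2c-1)}(1-2t^2).$$

*Proof.* For small $u$ and $v$, analytic continuation of $\hat\psi_c$ and the addition formula for $\cosh$ give
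$$\int e^{-ix\xi}\Phi_x(u)\Phi_x(v)\psi_c(x)\,dx=\cosh(\xi/2)^{-2c}\,[1-uv+it(u+v)]^{-2c}.$$
Setting $\xi=0$ proves orthonormality. The coefficient of $u^nv^n$ in the last factor is
$$\sum_{j=0}^n\frac{(2c)_{n+j}}{(n-j)!\,j!^2}(-t^2)^j=\frac{(2c)_n}{n!}P_n^{(0,2c-1)}(1-2t^2).\qquad∎$$

**Theorem 2.3.** *For every Gaussian or Gamma pair and every $N$, the weights (2.1) are positive and $\sum_n\widetilde w_n<1$. Moreover, $\widetilde Q(f)\to\mu(f)$ as $N\to\infty$ for every bounded continuous $f$.*

*Proof.* Consider first a Gamma pair. By the quadratic transformation [17, Theorem 4.1] and $D_N(0)>0$, the polynomial $D_N$ is a positive multiple of $P_J^{(1/2,s-1)}(1-2t^2)$. If $\alpha'>\alpha>-1$ and $\beta>-1$, then $P_J^{(\alpha',\beta)}$ is a combination of $P_0^{(\alpha,\beta)},\dots,P_J^{(\alpha,\beta)}$ with positive coefficients [7, Eq. 18.18.14]. Since $2b=\gamma+s$, equation (2.10) and Lemma 2.1 with $c=s/2$ show that
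$$h_N=\psi_{\gamma/2}*\Big(\psi_{s/2}\sum_{n=0}^JA_n\pi_n^2\Big)$$
for some $A_n>0$. Hence $h_N>0$.

For a Gaussian pair, [12, Section 2.4] expresses each weight as a positive multiple of $\sum_{m\le J}\vartheta^m\mathrm H_{2m}(x)/(2^mm!)$, where $0<\vartheta<1$, $x$ is real and $\mathrm H_n$ are the probabilists' Hermite polynomials. The generating function of $\mathrm H_{2m}$ and Mehler's formula give
$$\sum_{J\ge0}z^J\sum_{m\le J}\frac{\mathrm H_{2m}(x)}{2^mm!}=\frac{e^{x^2z/(2+2z)}}{(1-z)\sqrt{1+z}}=\frac1{\sqrt{1-z}}\sum_{n\ge0}\frac{\mathrm H_n(x/\sqrt2)^2}{n!}z^n.$$
The sums are therefore positive for $\vartheta=1$. Summation by parts extends this to $0<\vartheta<1$.

In both families $\omega^{-2}$ is a power series in $x^2$ with non-negative coefficients. For a Gamma pair this follows from $\psi_b(0)/\psi_b(x)=\prod_{j\ge0}(1+x^2/(b+j)^2)$. A Gaussian rule never overestimates an even moment, so $Q^{\rm G}(\omega^{-2})\le\rho(\omega^{-2})=1$. By the Cauchy–Schwarz and Bessel inequalities,
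$$\sum_n\widetilde w_n\le Q^{\rm G}(h_N^2/\omega^2)^{1/2}=\|h_N\|_{L^2(\mu)}<1.$$
Finally, the span of the $\varphi_n$ is dense in $\mathcal H$, and hence in $C_0(\mathbb R)$. The sub-probability measures $\widetilde Q$ thus converge vaguely to the probability measure $\mu$, which implies weak convergence. ∎

In the Gaussian case this verifies the hypothesis on the weights under which [12] proves exponential convergence.

### 2.5 The Cauchy measure

For $\gamma=1$ the eigenvalues are
$$\lambda_n=\frac{2a}{(n+2a)(n+2a+1)}.$$
Since $a$ is free, rescaling covers the standard Cauchy measure with any length-scale in the kernel.

As an example, take $a=1$ and $N=3$. Then $\beta_1^2=2/7$ and $\beta_2^2=5/7$, so the nodes are $0$ and $\pm1$. Theorem 2.2 gives
$$\widetilde Q(f)=\frac14f(0)+\frac{\sinh\pi}{16\pi}\,[f(-1)+f(1)].$$

## 3 Convergence analysis

In this section $(k,\mu)$ is a Gamma pair and $N$ is sufficiently large. We treat the inner nodes by contour integration and the outer nodes by estimating their weights. Put $y=\gamma/2$ and
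$$K_N(z)=\sum_{n<N}|p_n(z)|^2=\max_{\deg P<N}\frac{|P(z)|^2}{\rho(|P|^2)}. \tag{3.1}$$
Because the $p_n$ have real roots, $K_N(x\pm iy)\ge K_N(x)\ge1$. Three lemmas precede the theorem.

**Lemma 3.1.** *If $F$ is entire and decays exponentially in the strip $|\operatorname{Im}z|\le y$, then*
$$|\rho(F)-Q^{\rm G}(F)|\le\frac1{\pi y}\sum_\pm\int_{\mathbb R}\frac{|F(x\pm iy)|}{K_N(x+iy)}\,dx.$$

*Proof.* Let $|\operatorname{Im}z|=y$, and let $P$ be extremal in (3.1) with $P(z)=1$. The rule $Q^{\rm G}$ is exact for the polynomials $(1-P(x)^2)/(z-x)$ and $|P(x)|^2$. Its error for $1/(z-x)$ therefore equals its error for $P(x)^2/(z-x)$, which is at most $2/(yK_N(z))$. Apply Cauchy's formula on the boundary of the strip. ∎

Define
$$B(x)=\max\{N^{-2/3},\,1-2|x|/N\}^{-1/2}.$$
For the weight $e^{-2|x|}$, estimates like part (ii) below are due to Levin and Lubinsky [15].

**Lemma 3.2.**

1. *There is $\varepsilon>0$ such that $\rho(x)K_N(x+iy)\gtrsim(N/\langle x\rangle)^{2\gamma}$ for $|x|\le\varepsilon N$.*
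2. *For each fixed $\delta>0$, we have $\rho(x)K_N(x)\gtrsim1/B(x)$ for $\delta N\le|x|\le N/2+N^{1/3}$.*

*Proof.* By symmetry we may assume $x\ge0$. Put $X=2x$ and $c=s-1/2>0$. Then $\rho(x)\asymp\psi_c(2x)$ by (2.2), so (3.1) gives
$$K_N(z)\asymp\sum_{n<N}|\pi_n(2z)|^2.$$
Let $\tau_n$ be the Taylor coefficients of $\Phi=\Phi_{2z}$, where $\operatorname{Re}z=x$. For fixed $\eta_0>0$, equations (2.2) and (2.11) imply
$$\rho(x)K_N(z)\gtrsim e^{-\pi X}\Big(\frac{\langle X\rangle}N\Big)^{2c-1}\sum_{\eta_0N<n<N}|\tau_n|^2. \tag{3.2}$$

(i) Take $2z=X+i\gamma$ and $\sigma=2c+2\gamma-1>0$. We claim that
$$\Sigma(L):=\sum_n|\tau_n|^2e^{-2n/L}\asymp e^{\pi X}(L/\langle X\rangle)^\sigma\qquad\text{for }L\ge\langle X\rangle. \tag{3.3}$$
The sum is the mean of $|\Phi(u)|^2$ over the circle $iu=e^{-1/L+i\phi}$. With $w=(1+iu)/(1-iu)$,
$$|\Phi(u)|^2=|1+u^2|^{-2c}|w|^{2\gamma}e^{2X\arg w},\qquad\tan\arg w=\frac{\sin\phi}{\sinh(1/L)}.$$
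The quadrant $0<\phi<\pi/2$ contributes at least as much as each of the others. There, with $v=1+L\phi$, we have
$$|1+iu|\asymp1,\qquad|1-iu|\asymp v/L,\qquad\pi/2-\arg w\asymp1/v.$$
Thus $\Sigma(L)$ is bounded above and below, for two positive values of $\kappa$, by constant multiples of
$$e^{\pi X}L^\sigma\int_1^{1+\pi L/2}v^{-\sigma-1}e^{-\kappa X/v}\,dv.$$
The integral is of order $\langle X\rangle^{-\sigma}$, which proves (3.3).

Now let $L=\eta N$ and suppose $\langle X\rangle\le\eta^2N$. The terms with $n\le\eta L$ contribute at most $e^2\Sigma(\eta L)$ to $\Sigma(L)$, and those with $n\ge N$ contribute at most $e^{-1/\eta}\Sigma(2L)$. By (3.3), for a small fixed $\eta$ these add up to at most $\Sigma(L)/2$. The claim follows from (3.2) with $\eta_0=\eta^2$.

(ii) Take $z=x$ and $\Delta=N-X$. Suppose first that $\Delta\ge AN^{1/3}$ for a large integer $A$. Fix an integer $m\ge c+2$ and put
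$$F(u)=(1+u^2)^mW(u)^3\Phi(u)=\sum_nF_nu^n,\qquad W(u)=\frac1M\sum_{j<M}u^j.$$
For $u=e^{i\phi}$ with $|\phi|\le\pi$ we have $|\Phi|\le|2\cos\phi|^{-c}e^{\pi X/2}$, with equality if $|\phi|<\pi/2$. We also have
$$\frac{u\Phi'}\Phi=\frac{X-cu}{\cos\phi},\qquad|W|\le\min\Big\{1,\frac\pi{M|\phi|}\Big\},\qquad|W'|\le M,$$
and $|W|\ge1/2$ for $|\phi|\le1/M$. The $L^2$-norms on the unit circle therefore satisfy $\|F\|^2\gtrsim e^{\pi X}/M$ and
$$\|uF'-XF\|^2\lesssim e^{\pi X}\int_{-\pi}^\pi\big(M^2|W|^4+N^2\phi^4|W|^6\big)d\phi\lesssim\frac{e^{\pi X}}M\Big(M+\frac N{M^2}\Big)^2.$$
Hence $\|uF'-XF\|\le C(M+N/M^2)\|F\|$. Choose $M=\lceil(4CN/\Delta)^{1/2}\rceil\asymp B(x)$. If $A$ is large enough, then $C(M+N/M^2)\le\Delta/2$, that is,
$$\sum_n(n-X)^2|F_n|^2\le\frac{\Delta^2}4\sum_n|F_n|^2.$$
So at least three quarters of $\sum_n|F_n|^2$ comes from $n<N$. These coefficients depend only on $\tau_0,\dots,\tau_{N-1}$, and the multiplier $(1+u^2)^mW^3$ is bounded by $2^m$. It follows that
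$$\sum_{n<N}\tau_n^2\gtrsim e^{\pi X}/B(x).$$
Cauchy's estimate on $|u|=1/2$ gives $|\tau_n|\lesssim2^n3^X$. The terms with $n\le X/2$ thus contribute $O(18^X)$, which is negligible since $18<e^\pi$ and $X\ge2\delta N$. Now (3.2) gives the claim in this case.

It remains to treat $|\Delta|\le AL$, where $L=\lceil N^{1/3}\rceil$. The case just proved applies with $N'=N+3AL$ in place of $N$ and gives $\rho(x)K_{N'}(x)\gtrsim N^{-1/3}$. It therefore suffices to show that $K_{N'}(x)\lesssim K_N(x)$.

Write $p_n=p_n(x)$ and $q_n=\beta_n(p_n-p_{n-1})/L^2$. For $N-L\le n\le N'$, the recurrence (2.6) becomes
$$q_{n+1}-q_n=\frac{x-\beta_n-\beta_{n+1}}{L^2}\,p_n=O(L^{-1})p_n,\qquad p_{n+1}-p_n=\frac{L^2}{\beta_{n+1}}q_{n+1},$$
where $L^2/\beta_{n+1}\asymp1/L$. In this range the vectors $(p_n,q_n)$ thus have lengths of a common order $E$, and consecutive vectors differ by $O(E/L)$.

Suppose that $|p_n|\le\eta E$ throughout $N-L\le n<N$. Then, for small $\eta$, the $q_n$ have constant sign and order $E$, which forces $|p_{N-1}-p_{N-L}|\gtrsim E$. This is a contradiction if $\eta$ is small enough. So $|p_n|\gtrsim E$ for one index in that range, and hence for $\gtrsim L$ of them. We conclude that $K_N(x)\gtrsim LE^2\gtrsim K_{N'}(x)-K_N(x)$. ∎

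**Lemma 3.3.** *For each fixed $\delta>0$ and every $f\in\mathcal H$,*
$$\sum_{|x_n|\ge\delta N}\widetilde w_n|f(x_n)|\lesssim N^{1/2-2\gamma}\|f\|_{\mathcal H}.$$

*Proof.* By symmetry it suffices to treat positive nodes. We first locate them. They are eigenvalues of the Jacobi matrix $\mathbf J$ of (2.6), which satisfies
$$u^{\mathsf T}\mathbf Ju\le\sum_{n=0}^{N-1}\Big(\frac n2+C\Big)u_n^2-\sum_{n=1}^{N-1}\beta_n(u_n-u_{n-1})^2.$$
In particular, $x_N\le N/2+C$.

For $2\le r\le N/8$, split the last $(r-1)l$ indices into $r-1$ blocks of length $l=\lfloor(N/r)^{1/3}\rfloor$. If $u$ sums to zero on a block, then $\sum u_n^2\le l^2\sum(u_n-u_{n-1})^2$ within that block. The Courant–Fischer theorem thus gives
$$N/2+C-x_{N+1-r}\gtrsim\min\{rl,\,N/l^2\}\asymp N^{1/3}r^{2/3}.$$
Since $B\le N^{1/3}$ and $B$ is non-decreasing on $[0,\infty)$, every positive node satisfies
$$B(x_{N+1-r})\lesssim(N/r)^{1/3}. \tag{3.4}$$

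For integers $\delta N-1\le j\le x_N$, put
$$m_j=\rho(j)^{-1}\sum_{x_n\in[j,j+1)}w_n^{\rm G}.$$
For every real $x$ we have $1/K_N(x)\lesssim\rho(j)B(j)e^{C|x-j|}$:

- For $j/2\le x\le N/2+N^{1/3}$ this follows from Lemma 3.2(ii), from (2.2), and from the fact that $\log B$ is $1$-Lipschitz.
- For larger $x$ it holds because $K_N$ is increasing there.
- For $x<j/2$ it follows from $K_N\ge1$ and $j\le2|x-j|$.

Lemma 3.1 with $F(z)=e^{-(z-j)^2}$ now gives $m_j\lesssim B(j)$. As $m_j=0$ unless $[j,j+1)$ contains a node, (3.4) yields
$$\sum_jm_j^{5/2}\lesssim\sum_{r=1}^N(N/r)^{5/6}\lesssim N. \tag{3.5}$$

Next we bound $h_N$. For $s\ge1/2$ the Gegenbauer polynomials satisfy $|G_n(t)|\lesssim(1-t^2)^{-(2s-1)/4}$ uniformly in $n$ [17, Theorem 7.32.2]. By (2.10),
$$|\hat h_N(\xi)|\lesssim\cosh(\xi/2)^{-\gamma-1/2}\min\{N,1/|t|\}.$$
The Hausdorff–Young inequality then gives
$$\|h_N\|_{10}+\|h_N'\|_{10}\lesssim\|\langle\xi\rangle\hat h_N\|_{10/9}\lesssim N^{1/10}.$$
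Also, $\|f\|_2+\|f'\|_2\lesssim\|f\|_{\mathcal H}$ by (2.4).

For a function $g$ let $g_j^*=\max_{[j,j+1]}|g|$, so that $\sum_j(g_j^*)^q\lesssim\|g\|_q^q+\|g'\|_q^q$. Since $\omega(x)^{-2}\asymp\langle x\rangle^{-2\gamma}/\rho(x)$, equations (2.1) and (3.5) and Hölder's inequality with exponents $5/2$, $10$ and $2$ give
$$\sum_{x_n\ge\delta N}\widetilde w_n|f(x_n)|\lesssim N^{-2\gamma}\sum_jm_j(h_N)_j^*f_j^*\lesssim N^{-2\gamma}N^{2/5}N^{1/10}\|f\|_{\mathcal H}.\qquad∎$$

**Theorem 3.1.** *For every Gamma pair there are $C_1,C_2>0$ such that, for all $N\ge1$,*
$$C_1N^{1/2-2\gamma}\le\inf_Qe(Q)\le e(Q_k)\le e(\widetilde Q)\le C_2N^{1/2-2\gamma}.$$
*Here the infimum is over all $N$-point rules, and $Q_k$ is the kernel quadrature rule at the roots of $p_N$.*

*Proof.* For the upper bound we may assume that $N$ is large, that $\|f\|_{\mathcal H}\le1$, and that $f$ is a finite combination of the $\varphi_n$. Equations (2.8) and (2.9) show that $\mu(\varphi_n)^2\lesssim\lambda_n$. Consequently,
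$$\|h_N\|_{\mathcal H}\lesssim N^{1/2},\qquad|\mu(f)-\mu(fh_N)|\le\Big(\sum_{n\ge N}\lambda_n\mu(\varphi_n)^2\Big)^{1/2}\lesssim N^{1/2-2\gamma}. \tag{3.6}$$

With $\varepsilon$ from Lemma 3.2, define the entire cut-off function
$$\chi(z)=\frac1{\sqrt\pi}\int_{-\varepsilon N/2}^{\varepsilon N/2}e^{-(z-v)^2}\,dv.$$
On $\mathbb R$ we have $0\le\chi\le1$, and $1-\chi(x)\lesssim e^{-\varepsilon^2N^2/16}$ for $|x|\le\varepsilon N/4$. The density of $\mu$ multiplied by $1-\chi$ is thus $O(N^{-2\gamma})$ everywhere. By the Cauchy–Schwarz inequality, Theorem 2.3 and Lemma 3.3,
$$|\mu((1-\chi)fh_N)|+|\widetilde Q((1-\chi)f)|\lesssim N^{1/2-2\gamma}. \tag{3.7}$$

The remaining part of the error is
$$\mu(\chi fh_N)-\widetilde Q(\chi f)=\rho(F)-Q^{\rm G}(F),$$
where $F=\chi fh_N/\omega^2$ is $\chi$ times a polynomial. For $z=x\pm iy$, equation (2.2) gives
$$\frac{|\chi(z)|}{|\omega(z)|^2K_N(z)}\asymp\frac{|\chi(z)|\langle x\rangle^{-2\gamma}}{\rho(x)K_N(z)}\lesssim N^{-2\gamma}.$$
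For $|x|\le\varepsilon N$ the last bound follows from Lemma 3.2(i) and $|\chi(z)|\le e^{y^2}$. For $|x|>\varepsilon N$ it follows from $K_N\ge1$ and $|\chi(z)|\lesssim e^{-x^2/4}$.

By (2.4), $\|g(\cdot\pm iy)\|_2\lesssim\|g\|_{\mathcal H}$ for $g=f$ and $g=h_N$. Lemma 3.1 therefore gives
$$|\rho(F)-Q^{\rm G}(F)|\lesssim N^{-2\gamma}\|h_N\|_{\mathcal H}.$$
Together with (3.6) and (3.7), this proves the upper bound.

For the lower bound we use a sum of squares as a fooling function, in the spirit of [10]. Let $Q$ be any $N$-point rule. The functions $\operatorname{sinc}(x-j)=\sin\pi(x-j)/(\pi(x-j))$, $j=1,\dots,2N$, are orthonormal in $L^2(\mathbb R)$. Their span contains $N$ orthonormal functions $g_1,\dots,g_N$ that vanish at the nodes. Put $f=\sum_ig_i^2$. Then $Q(f)=0$, $\int f\,dx=N$ and
$$0\le f(x)\le\sum_{j=1}^{2N}\operatorname{sinc}^2(x-j)\le1.$$
As $\hat f$ is supported in $[-2\pi,2\pi]$, we have $\|f\|_{\mathcal H}\lesssim\|f\|_2\le N^{1/2}$. The integral of $f$ over $|x|>4N$ is at most $2/\pi^2$, so $\mu(f)\gtrsim N\cdot N^{-2\gamma}$. Hence $e(Q)\gtrsim N^{1/2-2\gamma}$. ∎

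Theorem 3.1 compares the errors of $\widetilde Q$ and $Q_k$. We make no claim that their individual weights are close.

## 4 Tensor products and classification

Tensor products and invertible affine images of polynomial pairs are again polynomial. In this section we show that these operations generate every polynomial pair from the two families of Section 2. The following lemma is a variant of the characterisation of orthogonally decomposable tensors in [4].

**Lemma 4.1.** *Let $\Theta$ be a symmetric four-linear form on a Euclidean space, and let $\Theta_{u,v}$ be the symmetric matrix of $\Theta(u,v,\cdot,\cdot)$. Suppose that $\Theta_{u,v}$ commutes with $\Theta_{v,v}$ for all $u,v$. Then $\Theta(v,v,v,v)=\sum_i\kappa_iv_i^4$ in some orthonormal basis.*

*Proof.* Assume $\Theta\ne0$. Let the unit vector $e$ maximise $|\Theta(e,e,e,e)|$, and put $\kappa=\Theta(e,e,e,e)$ and $L=\Theta_{e,e}$. The first- and second-order conditions give $Le=\kappa e$ and $u^{\mathsf T}Lu/\kappa\le1/3$ for unit vectors $u\perp e$.

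Since $\Theta_{u,e}e=Lu$, applying $[\Theta_{u,e},L]=0$ to $e$ gives $L^2=\kappa L$. So $L/\kappa$ is an orthogonal projection, and the bound $1/3$ forces $L=\kappa ee^{\mathsf T}$.

Differentiating the hypothesis at $e$ in the direction $v$ gives
$$[\Theta_{u,v},L]+2[\Theta_{u,e},\Theta_{v,e}]=0.$$
For $u,v\perp e$, apply this to $e$ to obtain $\kappa\Theta_{u,v}e=L\Theta_{u,v}e=0$. Thus all mixed components between $e$ and $e^\perp$ vanish. Induction on $e^\perp$ completes the proof. ∎

**Theorem 4.1.** *A pair $(k,\mu)$ on $\mathbb R^d$ is polynomial if and only if, after an invertible affine change of variables,*
$$k(x,y)=\prod_{i=1}^dk_i(x_i,y_i),\qquad\mu=\mu_1\otimes\dots\otimes\mu_d,$$
*where each $(k_i,\mu_i)$ is a Gaussian pair or a Gamma pair.*

*Proof.* Only necessity remains. Choose affine coordinates in which the $p_I$ with $|I|=1$ are $x_1,\dots,x_d$. Put $r_I=\lambda_0/\lambda_I$, and define an invertible, degree-preserving linear map $A$ on polynomials by $Ap_I=r_Ip_I$. Its eigenspaces are finite-dimensional because $\sum_I\lambda_I^2\le\iint k^2\,d\mu\,d\mu$. Write $Ax_i=r_ix_i$ and $R=\operatorname{diag}(r_1,\dots,r_d)$.

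*Step 1: Fourier transform.* By Bochner's theorem, $k(x,y)=\int e^{i(x-y)\cdot\xi}\,dS(\xi)$ for a symmetric probability measure $S$. By (1.1), each $\omega p_I$ is bounded and continuous. The functions
$$U(\xi)=\int e^{-ix\cdot\xi}\omega(x)\,d\mu(x),\qquad V(\xi)=\frac{\lambda_0}{(2\pi)^d}\int e^{-ix\cdot\xi}\omega(x)\,dx$$
are therefore smooth. Moreover, $V$ is not identically zero and tends to zero at infinity. With $D=i\nabla$, equation (1.1) becomes the identity of finite measures
$$p(D)V\,d\xi=(Ap)(D)U\,dS\qquad\text{for every polynomial }p. \tag{4.1}$$

The cases $p=1$ and $p=x_i$ give $U\nabla V=VR\nabla U$. On a ball contained in $\Omega=\{V\ne0\}$ this is a linear system for $U$, so $U$ vanishes there identically or nowhere. The first possibility contradicts $V\,d\xi=U\,dS$. Hence $U\ne0$ on $\Omega$, and $S$ has the positive density $V/U$ there. With $g=\nabla U/U$,
$$\nabla V/V=Rg,\qquad\nabla\log(V/U)=(R-\mathrm{Id})g\qquad\text{on }\Omega. \tag{4.2}$$

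No $r_i$ equals one. Suppose that $r_i=1$. Then $\partial_i(V/U)=0$ on $\Omega$, so (4.1) shows that $q=Ax_i^n-x_i^n$ satisfies $q(D)U=0$ on $\Omega$. All derivatives of $V$ vanish almost everywhere outside $\Omega$. By Fourier inversion,
$$\lambda_0\int q^2\omega^2\,d\mu=\int q(D)V\;\overline{q(D)U}\,d\xi=0.$$
Thus $Ax_i^n=x_i^n$ for every $n$, contradicting finite-dimensionality of the eigenspaces.

It follows from (4.2) that $g$ is real. Both $H=\nabla g$ and $RH$ are Hessians, so $H$ commutes with $R$. For an eigenspace $E$ of $R$, the components $g_E$ and $H_E$ therefore depend locally only on the coordinates in $E$.

*Step 2: A Riccati system.* Let $x^{\mathsf T}M_Ix$ be the quadratic part of $p_I$ for $|I|=2$. The $M_I$ form a basis of the symmetric matrices. Hence
$$\operatorname{tr}(M_I\,\mathcal AY)=r_I\operatorname{tr}(M_IY)$$
defines a diagonalisable operator $\mathcal A$ on symmetric matrices $Y$. Dividing (4.1) for these $p_I$ by $V$ and taking real parts gives
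$$RH+Rgg^{\mathsf T}R=\mathcal A(H+gg^{\mathsf T})+\text{constant}\qquad\text{on }\Omega.$$
Let $E$ be an eigenspace of $R$ with eigenvalue $r$. Near any point of $\Omega$, vary only the coordinates in $E$. Then
$$(r-\mathcal A)H_E=(\mathcal A-r^2)(g_Eg_E^{\mathsf T})+\text{an affine function of }g_E. \tag{4.3}$$
The affine function is constant if $g$ vanishes at the chosen point.

We claim that $r-\mathcal A$ is injective on the symmetric matrices supported on $E$. For small $\zeta\in\mathbb R^d$, the maximum of $\log|V(\xi)|-\zeta\cdot\xi$ over the compact set $\{|V|\ge\frac12\max|V|\}$ is attained in its interior. So $g(\Omega)$ contains a neighbourhood of zero, and by Sard's theorem $H$ is invertible at some point. Use (4.3) at that point, where $g_E$ sweeps out an open subset of $E$.

Let $\Pi$ be the spectral projection of $\mathcal A$ for the value $r$. Applying $\Pi$ to (4.3) shows that $(r-r^2)\Pi(g_Eg_E^{\mathsf T})$ is affine in $g_E$. As $r\ne0,1$, the projection $\Pi$ vanishes on all symmetric matrices supported on $E$. This proves the claim.

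We may therefore solve (4.3) for $H_E=\nabla g_E$ as a quadratic polynomial in $g_E$ near every point of $\Omega$. Along rays this is an analytic ordinary differential equation that depends analytically on the direction. Hence $g$, $U$ and $V$ are real-analytic on $\Omega$.

Among the maximisers of $|V|$, let $\xi^*$ be one farthest from the origin. Then $g(\xi^*)=0$, and near $\xi^*$
$$H_E=H_E(\xi^*)+\Theta_E(g_E), \tag{4.4}$$
where $\Theta_E$ is homogeneous quadratic. The matrix $H(\xi^*)$ is negative semidefinite. If it had a null vector $v\ne0$, then (4.4) and uniqueness for ordinary differential equations would give $g(\xi^*+tv)=0$ for small $|t|$. Then $|V|$ would be constant on a segment centred at $\xi^*$, contrary to the choice of $\xi^*$. After a linear change of variables within each $E$, we may thus assume $H(\xi^*)=-\mathrm{Id}$.

*Step 3: Separation of variables.* Fix $E$ and drop the subscript. Write $u^{\mathsf T}\Theta(g)v=\Theta(u,v,g,g)$, where the four-linear form is symmetric in its first two and in its last two arguments. Differentiating (4.4) in a direction $w$ gives
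$$\partial_w(u^{\mathsf T}Hv)=-2\Theta(u,v,g,w)+2\Theta(u,v,g,\Theta(g)w).$$
The left-hand side is a third derivative of $\log|U|$, so it is symmetric in $v$ and $w$. Since $g$ ranges over a neighbourhood of zero, the terms linear and cubic in $g$ are separately symmetric. Symmetry of the first shows that the form $\Theta$ is fully symmetric. Symmetry of the second shows that $\Theta_{u,g}$ commutes with $\Theta_{g,g}$.

By Lemma 4.1, an orthogonal change of variables within each $E$ gives
$$H=\operatorname{diag}(-1+\kappa_ig_i^2).$$
Solving these scalar equations, we obtain near $\xi^*$
$$U=C\prod_iu_i(\xi_i-\xi_i^*),\qquad V=C'\prod_iu_i(\xi_i-\xi_i^*)^{r_i}, \tag{4.5}$$
where
$$u_i(t)=\begin{cases}\cosh(\sqrt{\kappa_i}\,t)^{-1/\kappa_i},&\kappa_i>0,\\ e^{-t^2/2},&\kappa_i=0,\\ \cos(\sqrt{-\kappa_i}\,t)^{-1/\kappa_i},&\kappa_i<0.\end{cases}$$
Let $\mathcal B$ be the largest open box centred at $\xi^*$, possibly unbounded, on which all the cosines are positive. By analyticity, (4.5) holds on the component of $\mathcal B\cap\Omega$ that contains $\xi^*$. The right-hand sides do not vanish in $\mathcal B$, so this component is closed in $\mathcal B$ and equals $\mathcal B$.

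*Step 4: Exclusion of the cosines.* The density $V/U$ is integrable over $\mathcal B$. If $\kappa_i\ge0$, this forces $r_i>1$. If $\kappa_i<0$, smoothness of $U$ and $V$ at the boundary of $\mathcal B$ forces $n_i=-1/\kappa_i$ and $r_in_i$ to be positive integers. Integrability then gives $r_in_i-n_i>-1$, so again $r_i>1$.

Suppose that some $\kappa_i$ is negative. The function $\cos^n$ is a combination of exactly $n+1$ exponentials. Its derivatives of orders $0,\dots,n$ are therefore linearly independent, and the next one depends on them. The derivatives of the other factors in (4.5) are linearly independent to all orders.

Consequently, the least degree of a non-zero polynomial $p$ with $p(D)U=0$ on $\mathcal B$ is $1+\min n_i$, the minimum being over $\kappa_i<0$. For $V$ it is the larger number $1+\min r_in_i$. But (4.1) shows that the two degrees are equal, since $A$ is invertible and preserves degrees. Hence all $\kappa_i\ge0$ and $\mathcal B=\mathbb R^d$.

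Symmetry of $S$ now gives $\xi^*=0$. Fourier inversion in (4.5) shows that $k$, $\omega$ and $\omega\mu$ are tensor products, and that $\omega$ has no zeros. A factor with $\kappa_i=0$ is a Gaussian pair.

If $\kappa_i>0$, rescale the variable so that $u_i=\hat\psi_a$, and put $\gamma=(r_i-1)a$. The corresponding factors of $k$, $\omega\mu$ and $\omega$ are proportional to $\psi_\gamma$, $\psi_a$ and $\psi_{a+\gamma}$. Thus $d\mu_i\propto(\psi_a/\psi_{a+\gamma})\,dx$, and finiteness of $\mu_i$ forces $\gamma>1/2$. ∎

The one-dimensional rules therefore suffice for every polynomial pair.

**Corollary 4.1.** *Let $(k,\mu)$ be a polynomial pair on $\mathbb R^d$, written in the coordinates of Theorem 4.1. Let $\widetilde Q_i$ be the rule (2.1) for its $i$th factor, with any number of nodes. Then $\widetilde Q_1\otimes\dots\otimes\widetilde Q_d$ has positive closed-form weights that sum to less than one, and*
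$$e(\widetilde Q_1\otimes\dots\otimes\widetilde Q_d)\le\sum_{i=1}^de(\widetilde Q_i).$$

*Proof.* The statement on the weights follows from Theorem 2.3. The space $\mathcal H$ is the tensor product of the univariate spaces [16, Chapter 5]. Since $k_i(x,x)=1$, the functionals $\mu_i$ and $\widetilde Q_i$ have norm at most one. Replacing $\mu_i$ by $\widetilde Q_i$ one factor at a time gives the bound. ∎
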